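# Selecting the embedding dimension and the number of communities with a shared-variance graph autoencoder: a phase transition in planted partitions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Community detection; Embedding dimension; Variational graph autoencoder; Posterior collapse

## Abstract

A variational graph autoencoder (VGAE) is often trained with a generous dimension, and a later clustering step must remove the redundant coordinates and count the communities. We study when the autoencoder does both by itself. The graph is a planted partition with $K$ equal communities and average degree $\delta$, where $n^\gamma\le\delta\le\sqrt n$. The posterior means range freely over a fixed, large enough ball in dimension $d\ge K+1$, and the posterior variances are shared across nodes.

For $d=o(\sqrt\delta)$ and a Kullback–Leibler weight $\beta\sim b/\delta$, there is an explicit sharp threshold $b_c<8$. Above it, every local minimizer has exactly $K-1$ nonzero coordinates and recovers all communities exactly. Below it, every local minimizer uses all $d$ coordinates. For $d$ proportional to $\delta$, we find the exact boundary for the existence of a local minimizer with $K-1$ nonzero coordinates. Once $d/\delta$ exceeds a critical constant, no weight of order $1/\delta$ produces one.

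## 1. Introduction

Communities describe how a network is organized, and they are now commonly found by embedding the nodes and clustering the resulting vectors. The VGAE [10] is a standard tool for the embedding step. Its user must supply two unknown numbers: the embedding dimension and the number of communities.

Yang, Xiang, Luo and Zhang [18] proposed to choose a large dimension and let a penalized k-means algorithm, BiPClust, delete coordinates and merge centers. Their theorems, like those of [15], concern independent vectors with a given number of clusters, and assume that some coordinates have zero population centers. They leave open whether an autoencoder trained on a graph produces such coordinates, and whether a large dimension is harmless.

The closest theory for network embeddings is due to Davison and Austern [3] and Davison, Morgan and Ward [4]. They study global minimizers of logistic embedding losses over bounded sets. In [4], the Gram matrix converges when the dimension is small compared with the degree, with a regular simplex as the limit for tied embeddings of a planted partition. Convergence of the vectors is proved with the correct dimension supplied. Taing and Levin [16] quantify the cost of a misspecified dimension for spectral embeddings.

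Variational models can also switch coordinates off, an effect called posterior collapse. Nakajima et al. [13] proved dimension recovery for variational Bayesian PCA, and Lucas et al. [12] analyzed collapse and axis alignment in linear autoencoders with shared variances. Both rely on a Gaussian likelihood and its closed-form solutions. Ghorbani, Javadi and Montanari [6] showed that mean-field inference can produce structure from pure noise. For VGAEs, the number of active coordinates has been measured in experiments [2].

This paper proves a dimension-selection theorem for the logistic graph decoder. It holds at every local minimizer and has a sharp threshold when $d=o(\sqrt\delta)$. We also show that adding enough redundant coordinates disables the mechanism that removes them. The results assume a balanced planted partition, bounded means and shared variances.

Section 2 sets up the problem. Section 3 states the theorems, Section 4 evaluates the thresholds, and Section 5 discusses their limits. The proofs are in the appendices.

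## 2. Preliminaries

### 2.1. Problem settings

**Definition 1. Planted partition.** There are $n$ nodes in $K$ equal communities, and $a(i)$ is the community of node $i$. For $0<\eta<1$, put

$$\theta_{aa'}=\eta+(1-\eta)K\,\mathbf 1\{a=a'\},\qquad \theta_{ij}=\theta_{a(i)a(j)},\qquad P_{ij}=\delta\theta_{ij}/n .$$

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli$(P_{ij})$ variables.

**Definition 2. Pruned embedding.** A matrix $M\in\mathbb R^{n\times d}$ is *pruned* if exactly $K-1$ of its columns are nonzero. We write $m_i$ for its rows and $p_k=n^{-1}\sum_i m_{ik}^2$.

### 2.2. Variational graph autoencoder

Let $z_i\sim N(m_i,\Omega)$ be independent, with $\Omega=\operatorname{diag}(v_1,\dots,v_d)$. Put $Z_{ij}=z_i\cdot z_j$ and $\ell(y)=\log(1+e^{-y})$. Let $N$ and $N'$ count the ordered adjacent and nonadjacent pairs of distinct nodes. The objective is

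$$F(M,v)=\frac1N\sum_{A_{ij}=1}\mathbb E\ell(Z_{ij})+\frac1{N'}\sum_{i\ne j,\ A_{ij}=0}\mathbb E\ell(-Z_{ij})+\frac\beta2\sum_{k=1}^d(p_k+v_k-1-\log v_k). \tag{1}$$

The first two terms form the usual class-balanced reconstruction loss. The last is $\beta$ times the average Kullback–Leibler (KL) divergence from the prior $N(0,I)$. Common implementations take $\beta$ of order $1/n$.

We minimize (1) over $v_k>0$ and $|m_i|\le B$. A minimizer always exists. The norm bound follows [3,4], and sharing the variances follows [12]. Free means describe a fully expressive encoder, such as a linear graph convolution whose propagated attribute matrix has rank $n$. Node attributes play no other role here.

### 2.3. Motivations and innovations

In this model we establish three facts.

1. The community signal occupies exactly $K-1$ coordinates, which justifies selecting coordinates as in [18].
2. With a suitable KL weight, all other coordinates are exactly zero, so no further penalty is needed.
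3. For weights of order $1/\delta$, the largest dimension at which such a solution exists is an explicit multiple of the degree.

## 3. Dimension selection by the autoencoder

### 3.1. Overview of the limiting problem

A coordinate with zero means still adds noise to every logit $Z_{ij}$. For a total noise variance $V\ge0$, the effective loss is

$$g(y)=\mathbb E\,\ell(y+\sqrt V\xi),\qquad \xi\sim N(0,1).$$

The function $T=-g'$ decreases from $1$ to $0$. Let $r>0$ be the unique solution of

$$(1+\theta_{11})\,T(r)=(1+\eta)\,T\big(-r/(K-1)\big). \tag{2}$$

Set $G^*_{aa}=r$ and $G^*_{aa'}=-r/(K-1)$ for $a\ne a'$. This is the Gram matrix of a centered regular simplex. Define

$$h_{aa'}=(1+\theta_{aa'})g''(G^*_{aa'}),\qquad H=\frac1{K^2}\sum_{a,a'}h_{aa'},\qquad Q=\frac1{K^2}\sum_{a,a'}\theta_{aa'}\,g'(G^*_{aa'})^2 .$$

Suppose that $d/\delta\to\alpha$ and $\beta\delta\to b$. We choose $V$ and define $\Gamma$ by

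$$V\,H(V)=\frac{\alpha b}2,\qquad \Gamma=\frac{8Q}{bH}, \tag{3}$$

with $\Gamma=\infty$ if $b=0$. Lemma 1 shows that $V$ is unique.

Informally, the posterior variance of an unused coordinate acts on its means as a ridge penalty of strength $\sqrt{H\beta/2}$. The graph noise rewards using that coordinate with strength $2\sqrt{Q/\delta}$. The ratio of reward to penalty is $\sqrt\Gamma$. Many unused coordinates flatten the loss, which lowers $H$ and weakens the penalty.

### 3.2. Theorem analysis

We assume the following as $n\to\infty$.

- (i) $K\ge2$, $\eta\in(0,1)$ and $\gamma>0$ are fixed, and $n^\gamma\le\delta\le\sqrt n$.
- (ii) $d\ge K+1$, $\beta>0$, $d/\delta\to\alpha\in[0,\infty)$ and $\beta\delta\to b\in[0,\infty)$.
- (iii) $B$ is fixed and $B^2>r$.

Each conclusion holds with probability tending to one, simultaneously for all local minimizers. Positive constants $c,C$ do not depend on $n$.

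**Theorem 1.** *Under (i)–(iii), every local minimizer has, after a permutation of its columns, the form $M=[M_1\ X]$, where $M_1$ has $K-1$ columns and*

$$\frac1n\|M_1-W\|_F^2+\sum_{k\ge K}p_k^2\le C\min\{\delta^{-1/2},\,d/\delta\}.$$

*Here $W$ has rows $w_{a(i)}$, and $w_1,\dots,w_K$ form a centered regular simplex of squared radius $r+o(1)$.*

Thus the rule $p_k>\delta^{-1/8}$ selects exactly $K-1$ coordinates. The proof is in Appendix B. The next two theorems concern whether the remaining coordinates vanish.

**Theorem 2.** *Assume (i)–(iii) and $\Gamma<1$. There are constants $b_0$, depending only on $K,\eta,B$ and $\alpha b$, and $\kappa>0$, not depending on $B$, with the following property. Suppose that at least one of these conditions holds:*

- *(a) $d=o(\sqrt\delta)$;*
- *(b) $b\ge b_0$;*
- *(c) $B^2\le r+\kappa$.*

*Then every local minimizer is pruned, and every row of $M_1-W$ has norm at most $C\delta^{-1/10}$.*

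*Even without (a)–(c), there is a pruned local minimizer with this row bound. No norm constraint is active at it.*

**Theorem 3.** *Assume (i)–(iii) and $\Gamma>1$. Then every local minimizer has at least $\min\{d,c\sqrt\delta\}$ nonzero columns. In particular, none is pruned.*

The proofs are in Appendices C and D. When $\alpha=0$ we have $V=0$, and we write $b_c=8Q(0)/H(0)$.

**Corollary 1.** *Assume (i)–(iii) and $d=o(\sqrt\delta)$. If $b>b_c$, every local minimizer has exactly $K-1$ nonzero columns. If $b<b_c$, which includes $\beta\asymp1/n$, every local minimizer has $d$ nonzero columns.*

### 3.3. Computational algorithm

**Algorithm 1.**

1. Set $\beta=8n/N$, which is eight divided by the observed average degree.
2. Find any local minimizer of (1).
3. Let $\widehat K$ be one plus the number of nonzero columns of $M$.
4. Return an optimal $\widehat K$-means partition of the rows of $M$.

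**Proposition 1.** *Assume (i), $K+1\le d=o(\sqrt\delta)$, and a fixed $B$ with $B^2>\log(2K+1)$. With probability tending to one, Algorithm 1 returns $\widehat K=K$ and classifies every node correctly.*

*Proof.* Here $V=0$, so $T(y)=1/(1+e^y)$ and $g''=T(1-T)$. The right side of (2) is at least $1/2$, which gives $r\le\log(2K+1)$.

By Lemma 1, $(1+\theta)T<1$ at every entry of $G^*$. Hence $\theta T^2<T(1-T)$, so $Q<H$ and $b_c<8$. Theorem 2(a) applies.

The optimal k-means cost per node is then $o(1)$, so each simplex vertex has a center within $o(1)$. By the uniform row bound, every node is assigned to the center of its own community. ∎

## 4. Application: evaluating the thresholds

For $K=2$ and $V=0$, equation (2) gives $e^r=(3-\eta)/(1+\eta)$. Therefore

$$b_c=\frac{4(1+6\eta-3\eta^2)}{(3-\eta)(1+\eta)} .$$

This tends to $4/3$ for nearly disconnected communities and to $4$ for weak ones.

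For large dimensions, define $\alpha_c=\sup_{V>0}VH(V)^2/(4Q(V))$.

**Corollary 2.** *We have $0<\alpha_c\le 2K/(\pi\eta(K-1))$. Under (i)–(iii), if $\alpha<\alpha_c$, some finite $b$ admits a pruned local minimizer. If $\alpha>\alpha_c$, no finite $b$ does.*

*Proof.* For $\alpha,b>0$, equation (3) gives $\Gamma=4\alpha Q/(VH^2)$, and $V$ ranges over $(0,\infty)$ as $b$ does. Apply Theorems 2 and 3, which also cover $\alpha=0$ and $b=0$ directly. For the bound, $g''\le(2\pi V)^{-1/2}$ gives $VH^2\le2/\pi$, and the off-diagonal terms give $Q\ge\eta(K-1)/(4K)$. ∎

Setting $\eta=1$ in the formulas gives the reference values $b_c=4$ and $\alpha_c=2/\pi$.

## 5. Conclusion and discussion

In the model studied here, the autoencoder can determine both numbers sought in [18]. For $d=o(\sqrt\delta)$, one observable KL weight works for every $K$ and $\eta$, at every local minimizer. The usual weight leaves every redundant coordinate nonzero, although small. A dimension above $\alpha_c\delta$ prevents exact pruning at all weights of order $1/\delta$.

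The proofs do not cover node-dependent variances, restricted encoders, unbounded means, unequal communities or bounded degrees. The benchmarks in [18] all have $d>\delta$, but their degrees are too small for our asymptotics, and we report no experiments. When $\Gamma<1$ and (a)–(c) all fail, we prove that a pruned local minimizer exists, but not that it is global. The boundary $\Gamma=1$ is also open.

## Appendix A. Auxiliary results

Put $\nu=\delta^{-1/2}$ and $\rho=\alpha b/2$. The norm $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Matrices indexed by communities are extended to nodes in the same way as $\theta$.

### A.1. The limiting problem

**Lemma 1.** *The equation $VH(V)=\rho$ has a unique solution. For every $V$, the number $s=1+(1+\theta_{aa'})g'(G^*_{aa'})$ is independent of $a,a'$ and positive. Also $h_{11}\ge h_{12}\ge H/2$.*

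*Proof.* If $\rho=0$, then $V=0$. Otherwise put $\sigma=\sqrt V$. Equation (2) and $VH=\rho$ are the critical point equations in $(r,\sigma)$ of the strictly convex, coercive function

$$K^{-2}\sum_{a,a'}\big[\theta_{aa'}g(G^*_{aa'})+g(-G^*_{aa'})\big]-\rho\log\sigma .$$

By (2), $s$ is constant. The function $g''$ is the density of a logistic variable plus an independent Gaussian, so it is symmetric and log-concave. Its survival function $T$ is therefore log-concave, and $1/T$ is strictly convex. The entries of $G^*$ average to $0$ and those of $\theta$ average to $1$. Jensen's inequality gives

$$\frac2{1-s}=K^{-2}\sum_{a,a'}\frac1{T(G^*_{aa'})}>\frac1{T(0)}=2,$$

so $s>0$.

Next, $h=(1-s)g''/T$ at the entries of $G^*$, and the hazard rate $g''/T$ is increasing. Hence $h_{11}\ge h_{12}$. Finally, $g''(r)\le g''(r/(K-1))$ gives $h_{11}\le(K+1)h_{12}$, that is, $H\le2h_{12}$. ∎

### A.2. The random graph

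Let $\Xi_{ij}=\delta^{-1}(A-P)_{ij}\,g'(G^*_{ij})$. With probability tending to one, the following hold.

- **(G1)** Each node $i$ has $\delta\theta_{a(i)a}/K+O(\sqrt{\delta\log n})$ neighbors in each community $a$, and $N=n\delta(1+O(\nu^2))$.
- **(G2)** $\|A-P\|\le C\sqrt\delta$.
- **(G3)** $\|\Xi\|\le(2+o(1))\sqrt Q\,\nu$, and the spectral distribution of $\Xi/(\sqrt Q\nu)$ tends to the semicircle law on $[-2,2]$.
- **(G4)** For all $1\le m\le n$ and all node sets $I,J$ of size at most $m$,
$$\Big|\sum_{i\in I,j\in J}(A-P)_{ij}\Big|\le Cm\Big(\sqrt{\delta\tfrac mn\log\tfrac{en}m}+\log n\Big).$$

Bernstein's inequality and a union bound give (G1) and (G4).

For (G2) and (G3) we use two published results on symmetric matrices with independent centered entries. If the variances in each row sum to at most $1$ and the entries are uniformly $o((\log n)^{-1/2})$, the norm is at most $2+o(1)$ with probability tending to one [1,11]. If, in addition, these sums tend uniformly to $1$ and each variance is $O(1/n)$, the semicircle law holds [7].

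From now on, fix a sequence of graphs satisfying (G1)–(G4) and any sequence of local minimizers. All remaining arguments are deterministic.

Define

$$c^-_{ij}=\frac{n(1-A_{ij})\mathbf 1\{i\ne j\}}{N'},\qquad c_{ij}=\frac{nA_{ij}}N+c^-_{ij}.$$

Since $\ell(-y)=\ell(y)+y$, the reconstruction loss is $n^{-1}\sum_{i,j}\mathbb E[c_{ij}\ell(Z_{ij})+c^-_{ij}Z_{ij}]$. Up to symmetric matrices with absolute row sums $O(\nu^2)$,

$$c_{ij}=\frac{1+\theta_{ij}}n+\frac{(A-P)_{ij}}\delta,\qquad c^-_{ij}=\frac1n. \tag{A.1}$$

The rows of $(c_{ij})$ sum to $2+o(1)$, and $1/n\le c_{ij}\le C\nu^2$ for $i\neq j$. The matrix $S^*_{ij}=c_{ij}g'(G^*_{ij})+c^-_{ij}$ satisfies

$$\|S^*-s\mathbf 1\mathbf 1^T/n-\Xi\|=O(\nu^2). \tag{A.2}$$

### A.3. Optimality conditions

Put $G=MM^T$, $V_0=\sum_kv_k^2$, and

$$S_{ij}=c_{ij}\mathbb E\ell'(Z_{ij})+c^-_{ij},\qquad D_i=\sum_jc_{ij}\mathbb E\ell''(Z_{ij}).$$

Let $D=\operatorname{diag}(D_i)$, let $\bar D$ be the average of the $D_i$, and let $g_0$ be $g$ with variance $V_0$.

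**Lemma 2.** *At a local minimizer,*

$$V_0\le C,\qquad D_i\asymp1,\qquad v_k\asymp\frac{\beta}{p_k+\sqrt\beta}, \tag{A.3}$$

*with constants depending only on $B$ and $\rho$. In particular $v_k=O(\nu)$.*

*There is $\Lambda=\operatorname{diag}(\lambda_i)$, with $0\le\lambda_i\le C$ and $\lambda_i=0$ unless $|m_i|=B$, such that*

$$\big[(S+\Lambda+v_kD)M\big]_{ik}=O(\nu^2)\Big(|m_{ik}|+\sum_jc_{ij}|m_{jk}|\Big). \tag{A.4}$$

*Moreover,*

$$\frac{M^TDM}n+\bar D\Omega=\frac\beta2\Omega^{-1}+R,\qquad |R_{kl}|\le C\nu\big(\sqrt{p_kp_l}+\sqrt\beta\,\mathbf 1\{k=l\}\big), \tag{A.5}$$

*and*

$$\begin{aligned}S_{ij}&=c_{ij}g_0'(G_{ij})+c^-_{ij}+c_{ij}\,O(\nu^2+m_i^T\Omega m_i+m_j^T\Omega m_j),\\ D_i&=\sum_jc_{ij}g_0''(G_{ij})+O(\nu).\end{aligned} \tag{A.6}$$

*Proof.* **Exact equations.** Extend $F$ to all positive definite $\Omega$. It is invariant under rotating the means and $\Omega$ together. Its gradient in $\Omega$ has zero diagonal, and we claim that the whole gradient vanishes.

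If $v_k\ne v_l$, rotating the means in the $(k,l)$ plane shows that the $(k,l)$ entry is zero. If $v_k=v_l$, a small such rotation preserves $F$ and so gives another local minimizer. The rotated gradient then has zero diagonal too, which again forces the entry to vanish.

Gaussian differentiation and the Karush–Kuhn–Tucker conditions now give

$$\frac1n\sum_{i,j}c_{ij}\mathbb E[\ell''(Z_{ij})z_jz_j^T]=\frac\beta2(\Omega^{-1}-I), \tag{A.7}$$

$$\sum_j\mathbb E\big[(c_{ij}\ell'(Z_{ij})+c^-_{ij})z_j\big]+(\beta/2+\lambda_i)m_i=0. \tag{A.8}$$

The first gives $v_k\le1$. Multiplying the second by $m_i$ gives $\lambda_i\le C$.

**Variances.** Given $z_j$, the logit $Z_{ij}$ is Gaussian with mean $m_i\cdot z_j$ and variance $\omega^2=z_j^T\Omega z_j$. We have $\mathbb E\omega^2\ge V_0$ and $\mathbb E\omega^4\le3(\mathbb E\omega^2)^2$. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $1/24$ both $\omega^2\ge V_0/2$ and $|m_i\cdot z_j|\le C$. On this event,

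$$\mathbb E[\ell''(Z_{ij})\omega^2\mid z_j]\ge c\,\omega^2/(1+\omega).$$

Multiply (A.7) by $\Omega$ and take the trace. The right side is at most $\beta d/2$, so $V_0\le C$.

Hence $\mathbb EZ_{ij}^2\le C$ and $\mathbb E\ell''(Z_{ij})\asymp1$. Since $\mathbb Ez_{jk}^4\le3(\mathbb Ez_{jk}^2)^2$, Cauchy–Schwarz also gives $\mathbb E[\ell''(Z_{ij})z_{jk}^2]\asymp m_{jk}^2+v_k$. The diagonal of (A.7) becomes $v_k(\beta+p_k+v_k)\asymp\beta$, which proves (A.3).

**Expansions.** Fix $i\ne j$, put $\mu_k=|m_{ik}|+|m_{jk}|$, and let $\phi$ be any derivative of $\ell$ of order at least one, evaluated at $Z_{ij}$. By sign symmetry, $\mathbb E[\phi z_{jk}]$ vanishes when $\mu_k=0$. Its derivatives in the means are bounded, so it is $O(\mu_k)$. Likewise $\mathbb E[\phi z_{ik}z_{il}]=O(\mu_k\mu_l)$ for $k\ne l$. Gaussian integration by parts gives

$$\mathbb E[\phi z_{jk}]=m_{jk}\mathbb E\phi+v_km_{ik}\mathbb E\phi'+v_k^2\mathbb E[\phi''z_{jk}],$$

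$$\begin{aligned}\mathbb E[\phi z_{jk}z_{jl}]={}&(m_{jk}m_{jl}+\Omega_{kl})\mathbb E\phi+m_{jk}v_l\mathbb E[\phi'z_{il}]\\&+m_{jl}v_k\mathbb E[\phi'z_{ik}]+v_kv_l\mathbb E[\phi''z_{ik}z_{il}].\end{aligned}$$

Substituting in (A.8) and (A.7), and using Cauchy–Schwarz, proves (A.4) and (A.5).

Finally, $Z_{ij}-G_{ij}$ is a sum of independent centered terms. Their variances are $v_k^2+v_k(m_{ik}^2+m_{jk}^2)$ and their third moments are $6v_k^2m_{ik}m_{jk}$. Their fourth moments sum to $O(\nu^2)$. Replacing them one at a time by Gaussians changes $\mathbb E\phi$ by $O(\nu^2)$ in total. Since $g'$ and $g''$ are Lipschitz in $V$, this proves (A.6). ∎

We also need the second-order necessary condition. The Hessian of the Lagrangian in $M$ is nonnegative on directions tangent to the active constraints, and it has norm $O(1/n)$. In the direction that adds $u\in\mathbb R^n$ to column $k$, it equals $2/n$ times

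$$u^T(S+\Lambda)u+\frac\beta2|u|^2+\frac12\sum_{i,j}c_{ij}\mathbb E\big[\ell''(Z_{ij})(u_iz_{jk}+u_jz_{ik})^2\big]. \tag{A.9}$$

## Appendix B. Proof of Theorem 1

Step 2 adapts the rank-deficiency argument for low-rank semidefinite optimization [9].

**Step 1: some column is small.** We show that $\min_kp_k\to0$. Since $\sum_kp_k\le B^2$, it suffices to exclude a subsequence with $d$ fixed and all $p_k\ge c$. On it, $V_0=O(\nu^2)$, and (A.5) gives $M^TM/n\succeq cI$. Thus

$$J_a(m)=\frac1n\sum_j\big[\theta_{a\,a(j)}\ell(m\cdot m_j)+\ell(-m\cdot m_j)\big]$$

is strongly convex on the ball of radius $B$. By (A.1), (A.4) and (A.6),

$$\nabla J_{a(i)}(m_i)+\lambda_im_i=-\frac1\delta\sum_j(A-P)_{ij}\ell'(m_i\cdot m_j)m_j+O(\nu).$$

Extend $\ell'(m\cdot m')m'$ from the product of two balls to a smooth periodic function. Its Fourier series converges absolutely, so (G2) bounds the mean square of the right side by $O(\nu^2)$.

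Subtract the equations of two nodes in the same community. Strong convexity and monotonicity of the normal cone show that $M$ is within $o(\sqrt n)$, in Frobenius norm, of a matrix whose rows are constant on communities. That matrix has rank at most $K<d$, a contradiction.

**Step 2: convergence of the Gram matrix.** Put

$$\Delta^2=\frac1n\sum_{i,j}c_{ij}(G_{ij}-G^*_{ij})^2,\qquad\text{so that}\qquad \|G-G^*\|_F/n\le\Delta+O(\nu^2).$$

Take a column $k$ with $p_k=o(1)$ and a vector $u$ with bounded entries. Projecting the direction in (A.9) onto the tangent space changes it by $O(\sqrt{np_k})$ in Frobenius norm. Therefore $u^T(S+\Lambda)u\ge-o(n)$. Summing over the columns of a factor of $G^*$ gives $\langle S+\Lambda,G^*\rangle\ge-o(n)$.

By (A.4), $\langle S+\Lambda,G\rangle\le o(n)$. Also $\langle\Lambda,G-G^*\rangle\ge0$, because $B^2>r$. Together with (A.2), these give

$$\langle S-S^*,G-G^*\rangle\le o(n).$$

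The function $(y,\sigma)\mapsto\mathbb E\ell(y+\sigma\xi)$ is strongly convex on bounded sets. With $\sigma_0=\sqrt{V_0}$ and $\sigma=\sqrt V$, it follows from (A.6) that

$$c\big(\Delta^2+(\sigma_0-\sigma)^2\big)\le(\sigma_0\bar D-\sigma H)(\sigma_0-\sigma)+o(1).$$

Multiplying (A.5) by $\Omega$ and taking the trace gives $V_0\bar D=\rho+o(1)$, while $VH=\rho$. If $\rho>0$, the product on the right is $\rho(1/\sigma_0-1/\sigma)(\sigma_0-\sigma)+o(1)\le o(1)$. If $\rho=0$, then $\sigma=0$ and $\sigma_0\to0$. In both cases, $\Delta\to0$ and $V_0\to V$.

**From here on, we evaluate $g,r,G^*,s,h,H,\Xi,S^*$ and $\Delta$ at $V_0$ instead of $V$.** The scalars change by $o(1)$. By (G2), $\Xi$ changes by $o(\nu)$ in norm.

**Step 3: alignment with the axes.** By (A.5), the off-diagonal part of $M^TDM/n$ has Frobenius norm $O(\nu)$. Its nonzero eigenvalues are those of $D^{1/2}GD^{1/2}/n$. The latter matrix is within $O(\Delta+\nu)$ in Frobenius norm of $D^{1/2}G^*D^{1/2}/n$, which has $K-1$ nonzero eigenvalues, all of order one.

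The Hoffman–Wielandt inequality gives, after reordering,

$$p_1,\dots,p_{K-1}\asymp1,\qquad\sum_{k\ge K}p_k^2\le C\Delta^2+O(\nu^2). \tag{B.1}$$

By (A.3), $v_k=O(\nu^2)$ for $k<K$.

Write $M=[M_1\ X]$, with $x_i$ the rows of $X$, and put

$$Y=XX^T,\qquad\Sigma=X^TX/n,\qquad t=\operatorname{tr}\Sigma .$$

Since $\Sigma\preceq CX^TDX/n$, we have $\|\Sigma\|_F=O(\Delta+\nu)$. The same bound follows for $\|M_1M_1^T-G^*\|_F/n$.

Let $W$ be a factor of $G^*=WW^T$ with $K-1$ columns, rotated to be closest to $M_1$. Then $\|M_1-W\|_F\le C\|M_1M_1^T-WW^T\|_F/\sigma_{\min}(W)$ [17, Lemma 5.4]. Writing $E=M_1-W$, with rows $E_i$, we obtain

$$e:=\|E\|_F/\sqrt n=O(\Delta+\nu).$$

**Step 4: the rate.** Monotonicity of $g'$ and (A.6) give

$$c\Delta^2\le\frac{\langle S+\Lambda,G\rangle-\langle S+\Lambda,G^*\rangle-\langle S^*,G-G^*\rangle}n+C\nu\Delta .$$

We bound the three inner products. By (A.4),

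$$\langle S+\Lambda,G\rangle/n\le-c\sum_{k\ge K}v_kp_k+C\nu^2.$$

By (A.2),

$$\langle S^*,G-G^*\rangle/n\ge-\|\Xi\|t-C\nu e-C\nu^2.$$

Also $\|(S+\Lambda)M_1\|_F=O(\nu^2\sqrt n)$, so

$$\frac{\langle S+\Lambda,G^*\rangle}n\ge\frac{\langle S,EE^T\rangle}n-C\nu^2\ge-C\nu e^2-C\Delta\sqrt{\nu e^2+e^4}-C\nu^2 .$$

The last inequality uses $S^*\succeq-C\nu I$, Cauchy–Schwarz, and the bound $\sum c_{ij}|E_i|^2|E_j|^2\le Cn(\nu e^2+e^4)$, which follows from (A.1) and (G2).

Since $\Delta\to0$, the error terms can be absorbed:

$$c\Delta^2+c\sum_{k\ge K}v_kp_k\le\|\Xi\|t+O(\nu^2). \tag{B.2}$$

The constants $C$ in (B.1) and $c$ in (B.2) depend only on $K,\eta,B,\rho$. Consequently,

$$\Delta^2+e^2+\|\Sigma\|_F^2\le C(\nu^2+\nu t). \tag{B.3}$$

If $M$ has $d'$ nonzero columns, then $t^2\le d'\|\Sigma\|_F^2$, and so

$$t\le\min\{B^2,\ Cd'\nu\}. \tag{B.4}$$

Equations (B.3) and (B.4) prove the theorem. ∎

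For later use, (A.6) and (G1) give

$$\frac1n\sum_i(D_i-H)^2\le C(\Delta^2+\nu^2\log n). \tag{B.5}$$

The diagonal of (A.5) then yields

$$\max_kv_k\le(1+o(1))v_*,\qquad v_*:=\sqrt{\beta/(2H)}. \tag{B.6}$$

## Appendix C. Proof of Theorem 2

Here $b>0$, so $v_*\asymp\nu$. Steps 1–4 prove the following gap statement.

> There is $t_0>0$ such that, for large $n$, $t\le t_0$ implies $X=0$. The constant $t_0$ can be chosen uniformly over $r<B^2\le r+1$.

The difficulty is that a coordinate in use has a smaller variance, and so a weaker ridge penalty. The curvature of the loss must compensate, even when the coordinate is concentrated on few nodes.

**Step 1: exceptional nodes.** Put $\varepsilon=\nu^{1/5}$. We construct a set $\mathcal B$ with $|\mathcal B|\le C\nu^{6/5}nt$ such that

$$|E_i|+|D_i-H|+\sum_jc_{ij}|Y_{ij}|=O(\varepsilon)\qquad(i\notin\mathcal B). \tag{C.1}$$

The constants in this step may depend on $B^2-r$. Later they affect only $o(1)$ terms.

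Let $\mathcal B_0=\{i:\sum_jc_{ij}Y_{ij}^2>\varepsilon^2\}$. By (A.1), the sum defining it is at most

$$C\|\Sigma\|+C\nu^2+\Big|\delta^{-1}\sum_j(A-P)_{ij}Y_{ij}^2\Big|.$$

The first two terms are $o(\varepsilon^2)$ by (B.3). Apply (G2) to the matrix with rows $x_j\otimes x_j$. It shows that the squares of the last term sum to at most $C\nu^2nt$. Thus $|\mathcal B_0|\le C\nu^{6/5}nt$.

Fix $i\notin\mathcal B_0$. Write $a=a(i)$, $y_i=w_a+E_i$ and $u_i=\varepsilon+\sum_jc_{ij}|E_j|$. By (A.4), (A.6) and (G1),

$$\nabla\widetilde J_a(y_i)+\lambda_iy_i=O(u_i),\qquad \widetilde J_a(y)=\frac1K\sum_{a'}\big[\theta_{aa'}g(y\cdot w_{a'})+g(-y\cdot w_{a'})\big].$$

The function $\widetilde J_a$ is strongly convex on bounded sets, and $\nabla\widetilde J_a(w_a)=sK^{-1}\sum_{a'}w_{a'}=0$.

If $\lambda_i=0$ or $|y_i|\ge|w_a|$, then $\lambda_iy_i\cdot E_i\ge0$. Otherwise $|x_i|^2\ge B^2-r$, and multiplying the last $d-K+1$ equations (A.4) at node $i$ by $x_i$ gives $\lambda_i=O(\varepsilon)$. In either case,

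$$|E_i|\le Cu_i. \tag{C.2}$$

Let $I_m=\{i:|E_i|>L^m\varepsilon\}$ for a large constant $L$. By (B.3), $|I_m|/n\le e^2/\varepsilon^2=o(\varepsilon)$. Let

$$I_m'=\big\{i:|((A-P)\mathbf 1_{I_m})_i|>\varepsilon\delta\big\},$$

so that $|I_m'|\le C\nu^{8/5}|I_m|$ by (G2). Outside $I_m'$ we have $u_i\le CL^m\varepsilon$. Hence (C.2) gives $I_{m+1}\subset\mathcal B_0\cup I_m'$.

Since $\delta\ge n^\gamma$, a bounded number of iterations gives $|I_m|\le2|\mathcal B_0|+1/2$, and so $|I_m|\le2|\mathcal B_0|$. The set $\mathcal B=\mathcal B_0\cup I_m\cup I_m'$ satisfies (C.1). It is empty when $X=0$, which will give the row bound in the theorem.

**Step 2: an inequality for $X$.** Replace the rows of $M_1$ in $\mathcal B$ by those of $W$, and let $\widetilde G$ be the resulting Gram matrix. Define

$$\Psi=\frac1n\sum_{i,j}c_{ij}\big[g'(\widetilde G_{ij}+Y_{ij})-g'(\widetilde G_{ij})\big]Y_{ij}.$$

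Every summand is nonnegative. In the rest of this appendix, $\Omega$ denotes the block of variances belonging to $X$.

Multiply (A.4) by $m_{ik}$ and sum over $i$ and $k\ge K$. Drop the nonnegative term $\langle\Lambda,Y\rangle$. Use (A.6), (C.1) and the bound $m_i^T\operatorname{diag}(v)m_i\le C(\nu^2+\nu|x_i|^2)$. Pairs meeting $\mathcal B$ contribute $O(|\mathcal B|)=o(\nu nt)$. We obtain

$$\frac1n\sum_{i,j}\big[c_{ij}g'(\widetilde G_{ij})+c^-_{ij}\big]Y_{ij}+H\langle\Omega,\Sigma\rangle+\Psi\le o(\nu t). \tag{C.3}$$

Split the matrix in brackets according to (A.1).

*The noise part* is $\delta^{-1}(A-P)\circ g'(\widetilde G)$, where $\circ$ is the entrywise product. Entrywise multiplication by a matrix $(f_i\cdot f'_j)$ increases operator norms by a factor at most $\max|f_i|\max|f'_j|$. For $\widetilde G-G^*$ this factor is $O(\varepsilon)$. The function $g'$ is analytic and bounded on $|\operatorname{Im}y|\le1$. Expanding it in a power series on each pair of communities shows that the noise part is $\Xi+O(\varepsilon\nu)$ in norm.

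*The mean part* has entries $\chi_{ij}/n$, where $\chi_{ij}=1+(1+\theta_{ij})g'(\widetilde G_{ij})$. A mixed second difference gives

$$\chi_{ij}=s+\chi_i(a(j))+\chi_j(a(i))+O(|E_i||E_j|),\qquad \chi_i(a)=O(|E_i|).$$

Let $\bar x$ be the overall mean of the $x_i$, and let $\bar x_a$ be their community means. Then

$$\frac1{n^2}\sum_{i,j}\chi_{ij}Y_{ij}\ge s|\bar x|^2-Ce\sqrt t\max_a|\bar x_a|-Ce^2t .$$

Put $e_1^2=\nu^2\log n+\nu t$. By (A.5), $\|M_1^TDX\|_F/n=O(\nu\sqrt t)$. Equations (B.3) and (B.5) then give $\|W^TX\|_F/n=O(e_1\sqrt t)$. Since

$$\frac{X^TWw_a}n=\frac r{K-1}(\bar x_a-\bar x),$$

we have $|\bar x_a|\le|\bar x|+Ce_1\sqrt t$. As $s>0$, the mean part contributes at least $-Ce_1^2t$.

Thus (C.3) becomes

$$\frac{\langle\Xi,Y\rangle}n+H\langle\Omega,\Sigma\rangle+\Psi\le(Ct+o(1))\nu t. \tag{C.4}$$

Since $c_{ij}\ge1/n$ off the diagonal, $\Psi\ge c\|\Sigma\|_F^2-Ct/n$. Hence (C.4) also implies

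$$\sum_{k\ge K}p_k^2\le C\nu t. \tag{C.5}$$

**Step 3: the restoring terms.** Fix a small $\zeta>0$ and let $I=\{i:|x_i|>\zeta\}$. Write $X=X'+X''$, where $X'$ keeps the rows in $I$. Correspondingly, $\Sigma=\Sigma'+\Sigma''$.

Unless both $i$ and $j$ lie in $I$, we have $|Y_{ij}|\le B\zeta$. Therefore

$$\Psi\ge\frac{1-C\zeta-o(1)}n\sum_{(i,j)\notin I\times I}c_{ij}g''(G^*_{ij})Y_{ij}^2 .$$

Replace $c_{ij}$ by $(1+\theta_{ij})/n$. Applying (G2) to the vectors $x_i\otimes x_i$ bounds the error by $(C\zeta+o(1))\nu t$.

Let $\Sigma_a'$ and $\Sigma_a''$ be the second-moment matrices of the rows of $X'$ and $X''$ in community $a$. They are positive semidefinite, so Lemma 1 gives

$$\begin{aligned}\frac1{K^2}\sum_{a,a'}h_{aa'}\big(\langle\Sigma_a'',\Sigma_{a'}''\rangle+2\langle\Sigma_a',\Sigma_{a'}''\rangle\big)&\ge H\|\Sigma''\|_F^2+2h_{12}\langle\Sigma',\Sigma''\rangle\\&\ge H\langle\Sigma,\Sigma''\rangle .\end{aligned}$$

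Next, restrict (A.5) to the columns of $X$. The error has norm $O(\nu t+\nu^2)$, while $\beta\Omega^{-1}\succeq c\nu I$. Using (C.1), we obtain

$$\Sigma+\Omega\succeq(1-Ct-o(1))\,v_*^2\,\Omega^{-1}.$$

Define

$$\tau_k=\min\{1,v_k/v_*\},\qquad \mathcal T=\sum_{k\ge K}\big(\tau_k\Sigma'_{kk}+\tau_k^{-1}\Sigma''_{kk}\big).$$

Note that $\langle\Omega,\Sigma\rangle+\langle\Sigma,\Sigma''\rangle=\langle\Omega,\Sigma'\rangle+\langle\Omega+\Sigma,\Sigma''\rangle$. The estimates above and (B.6) therefore give

$$H\langle\Omega,\Sigma\rangle+\Psi\ge(1-C\zeta-Ct-o(1))Hv_*\mathcal T-(C\zeta+o(1))\nu t. \tag{C.6}$$

If $t>0$, then (A.3), Cauchy–Schwarz and (C.5) give

$$\mathcal T\ge c\sum_{k\ge K}\frac{\nu p_k}{\nu+p_k}\ge\frac{c\nu t^2}{\nu t+\sum_{k\ge K}p_k^2}\ge ct. \tag{C.7}$$

**Step 4: the noise term.** Let $u,w$ be orthogonal vectors, let $L$ be a symmetric matrix, and let $0<\tau\le1$. Then

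$$(u+w)^TL(u+w)\le\|L\|\big(\tau|u|^2+\tau^{-1}|w|^2\big)+|u^TLu| .$$

If $w^TLw\le0$, this follows by bounding the cross term. Otherwise, write the left side as

$$\tau^{-1}(\tau u+w)^TL(\tau u+w)+(1-\tau)u^TLu-(\tau^{-1}-1)w^TLw .$$

Apply the inequality with $L=-\Xi$ to corresponding columns of $X'$ and $X''$:

$$-\frac{\langle\Xi,Y\rangle}n\le\|\Xi\|\mathcal T+\frac1n\sum_k\big|X_{\cdot k}'^{\,T}\Xi X'_{\cdot k}\big| .$$

The sum over $k$ equals $\sum_{i,j\in I}\Xi_{ij}\,x_i\cdot\hat x_j$, where $\hat x_j$ is $x_j$ with the signs of some coordinates changed. By Grothendieck's inequality [8,14], it is at most $CB^2$ times the maximum of $\sum_{i,j\in I}\Xi_{ij}f_if'_j$ over signs $f_i,f_j'$.

We have $|I|/n\le q:=t/\zeta^2$. For $q\le1$, (G4) thus gives

$$-\frac{\langle\Xi,Y\rangle}n\le\|\Xi\|\mathcal T+C\zeta^{-2}\Big(\sqrt{q(1+\log(1/q))}+o(1)\Big)\nu t. \tag{C.8}$$

By (G3), $\|\Xi\|\le(\sqrt\Gamma+o(1))Hv_*$. If $t>0$, combining (C.4) and (C.6)–(C.8) yields

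$$1-\sqrt\Gamma\le C\Big(\zeta+t+\zeta^{-2}\sqrt{q(1+\log(1/q))}\Big)+o(1).$$

Choose $\zeta$ small, and then $t_0$ small. The inequality is impossible for $0<t\le t_0$, which proves the gap statement.

**Step 5: each condition gives $t\le t_0$.** Under (a), equation (B.4) gives $t=o(1)$.

Under (b), use (A.3), (B.1), (B.2) and the elementary inequality

$$p^2+\frac{\beta p}{p+\sqrt\beta}\ge\frac{\sqrt\beta\,p}2 .$$

They give $c\sqrt\beta\,t\le\|\Xi\|t+O(\nu^2)$, with $c$ depending only on $K,\eta,B,\rho$. Since $Q\le1$, we have $\|\Xi\|\le3\nu$. Hence $t=O(\nu)$ when $b\ge b_0:=16/c^2$.

Under (c), $t\le B^2-\|M_1\|_F^2/n\le\kappa+o(1)$. Take $\kappa=\min\{1,t_0/2\}$.

In all three cases $X=0$, and (C.1) gives $\max_i|E_i|=O(\delta^{-1/10})$.

For the last assertion, take a global minimizer under a bound $B'\le B$ satisfying (iii) and (c). Its row norms tend uniformly to $\sqrt r<B'$. It is therefore a local minimizer for the bound $B$, and for the unconstrained problem. ∎

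## Appendix D. Proof of Theorem 3

If no column is zero, there is nothing to prove. Suppose that column $k$ is zero. Every direction in (A.9) is then tangent to the constraints. Integration by parts gives

$$\mathbb E[\ell''(Z_{ij})z_{jk}^2]=v_k\mathbb E\ell''(Z_{ij})+O(v_k^2),\qquad\mathbb E[\ell''(Z_{ij})z_{ik}z_{jk}]=O(v_k^2).$$

Hence

$$S+\Lambda+v_kD\succeq-C\nu^2I. \tag{D.1}$$

Since $\Gamma>1$, (B.6) and the semicircle law show that $\Xi+Hv_kI$ has at least $c_1n$ eigenvalues below $-c_2\nu$, for some $c_1,c_2>0$.

By (A.6), (B.5) and $c_{ij}\le C\nu^2$,

$$\|S-S^*\|_F^2+\|v_k(D-HI)\|_F^2\le Cn\nu^2(\Delta^2+\nu^2\log n)=o(n\nu^2).$$

These two perturbations therefore have only $o(n)$ singular values above $c_2\nu/8$. By (A.2) and Weyl's inequalities, $S+v_kD$ has at least $(c_1-o(1))n$ eigenvalues below $-c_2\nu/2$.

Equation (D.1) now forces $\operatorname{rank}\Lambda\ge c_1n/2$. Every node with $\lambda_i>0$ satisfies $|E_i|+|x_i|\ge B-\sqrt r$, so $\operatorname{rank}\Lambda\le Cn(e^2+t)$. Since $e\to0$, we get $t\ge c$. By (B.4), $M$ has at least $c\sqrt\delta$ nonzero columns. ∎
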